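# Half-Integer Phase Transitions in Worst-Case Active Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online active multitask learners are often analyzed by comparing their mistakes with the hinge loss of a comparator. This paper determines how good a per-task guarantee of this kind can be under a label budget. We consider $K$ parallel tasks on arbitrary fixed data streams of unrestricted dimension, with $m$ expected queries per round on average. Each comparator is a global vector of norm at most $U$ plus a local vector of norm at most $V$, and $L^*$ is the best worst-task hinge loss. For $\sqrt{\ln 2K}\le V\le U$ and every $c>1/2$, we find the smallest $R$ such that every task can be held to $cL^*+R$ expected mistakes, up to factors depending only on $c$.

The answer jumps at every half-integer $c$, and each half-integer has a critical rate of its own. For example, when $V=0$, $m=1$ and $U^2\ge4K\ln 2K$, the optimal $R$ has order $KU^2$ just below $c=1$, order $K^{1/2}U^2$ just above it, and order $K^{3/5}U^2$ at $c=1$. The lower bounds hold for all randomized learners. The matching learner is not computationally efficient.

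## Introduction

Multitask learning lets related tasks pool their labels. Yang, Zhao, Zhou, and Gao (2019) studied an online version in which every task receives an instance on every round, every model is the sum of a global and a local component, and the learner chooses which labels to request. Their mistake bounds hold for each task separately and place coefficient one on the hinge loss. However, the additive terms and the number of queries both depend on the run of the algorithm. The bounds therefore leave open what a given label budget can buy.

We answer this question for coefficient one and for every other coefficient $c$. The best additive term is extremely sensitive to $c$, as Table 1 shows. This structure is invisible to any analysis that loses a constant factor on the hinge loss.

**Table 1:** The optimal additive term is $\Theta(K^\alpha U^2)$ when $V=0$, $m=1$ and $U^2\ge 4K\ln 2K$.

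| $c$ | $(\frac12,1)$ | $1$ | $(1,\frac32)$ | $\frac32$ | $(\frac32,2)$ | $2$ |
|---|---|---|---|---|---|---|
| $\alpha$ | $1$ | $3/5$ | $1/2$ | $5/14$ | $1/3$ | $7/27$ |

The jumps arise because a task may err either from noise or from a lack of labels, and the learner cannot immediately tell which. Pure noise can explain $L^*/2$ mistakes. Each further allowance of $L^*/2$ mistakes thus gives the learner one more chance to discard noisy tasks and concentrate its queries. At a half-integer there is no slack, so lower-order effects decide the rate.

## Related Work

The local-global model is due to Evgeniou and Pontil (2004). With all labels available, Cavallanti, Cesa-Bianchi, and Gentile (2010) bounded the total number of mistakes over tasks, and Cesa-Bianchi et al. (2022) gave matching bounds on total regret. Cesa-Bianchi, Lugosi, and Stoltz (2005) found the optimal regret for a single stream under a label budget. Cohen and Crammer (2014) and Murugesan and Carbonell (2017) gave upper bounds for multitask learners that query selectively. These results do not determine the optimal guarantee for the worst task.

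The worst-task benchmark is standard in multi-distribution learning from i.i.d. data. There, the complexity of the shared class is multiplied only by polylogarithmic factors, even when the best worst-task error is matched with coefficient one (Blum et al. 2017; Zhang et al. 2024).

Two lines of work are closest to ours. Haghtalab, Montasser, and Qiao (2025) proved an overhead of $K^{\Theta(1/r)}$ for realizable i.i.d. data when sampling is limited to $r$ adaptive rounds, using geometrically spaced levels of task difficulty. Online load balancing and online learning with vector costs have logarithmic competitive ratios (Azar, Naor, and Rom 1995; Kesselheim and Singla 2020), with lower bounds based on shrinking sets of coordinates. Our Lemma 4 combines these two devices. In our setting adaptivity is unlimited, and the number of levels is determined by $c$. To our knowledge, neither this trade-off nor its critical exponents appear in earlier work.

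The learner also builds on known ideas: sleeping experts (Freund et al. 1997), a prior on learning rates (Koolen and van Erven 2015), Gaussian change of measure (Langford and Shawe-Taylor 2002), soft truncation (Catoni 2012), and sampling the worst-off groups (Abernethy et al. 2022).

## Algorithm

We begin with the model and the main theorem, and then construct a learner that attains the bound.

### Problem Setting

Let $K\ge2$ and $1\le m\le K$. A stream consists of examples $(\mathbf x_t^k,y_t^k)\in\mathbb R^d\times\{\pm1\}$ with $\|\mathbf x_t^k\|\le1$, for $t\in[T]$ and $k\in[K]$. It is fixed before learning starts. On each round, the learner sees the $K$ instances, predicts their labels, and may then query any of that round's labels. It may randomize, and its expected number of queries must be at most $mT$ on every stream.

Let $M^k$ be the number of mistakes on task $k$, and define

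$$L^*=\min_{\|\mathbf u\|\le U,\ \|\mathbf v^k\|\le V}\ \max_k\sum_{t=1}^T\big(1-y_t^k(\mathbf u+\mathbf v^k)\cdot\mathbf x_t^k\big)_+,$$

$$R_c=\sup_{T,d}\ \inf_{\text{learner}}\ \sup_{\text{stream}}\Big(\max_k\mathbb E[M^k]-cL^*\Big).$$

The learner knows $K,m,U,V,c,T,d$, but not $L^*$. We write

$$P=U^2+\frac{KV^2}{m},\qquad G_r=\frac{K^{1/r}U^2}{m},\qquad \alpha_r=\frac{2r-1}{(r-1)(2r+1)}.$$

**Theorem 1.** *Let $1\le V\le U$. If $0\le c\le1/2$, then $R_c=\infty$. For $c>1/2$, let $r=\lfloor2c\rfloor$ and*

$$\Phi_c=\begin{cases}P+G_r,& 2c>r,\\[2pt] P+P^{2/3}G_{r-1}^{1/3}+K^{\alpha_r}U^2/m,&2c=r.\end{cases}$$

*Then $R_c=\Omega(\Phi_c)$. If also $V^2\ge\ln 2K$, then $R_c=\Theta(\Phi_c)$. The hidden constants depend only on $c$.*

The upper bound is proved in this section and the lower bound in the next. Corollary 1 covers $V=0$.

**Discussion:** At the coefficient used by Yang et al. (2019), and for $\sqrt{\ln 2K}\le V\le U$, the theorem reads

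$$R_1=\Theta\left(\frac{K^{3/5}}mU^2+\Big(\frac Km\Big)^{1/3}U^2+\frac KmU^{2/3}V^{4/3}\right).$$

Retaining the fully supervised order $U^2$ therefore requires a constant fraction of all labels. A guarantee against each task's own hinge loss implies one against $L^*$, so the lower bound applies to guarantees of that form too.

### Subset Weighted Multitask Learning

We first design a predictor that competes on every subset of tasks, so that noisy tasks cannot spoil the others.

The predictor computes $f_t^k\in[-1,1]$ and outputs $+1$ with probability $(1+f_t^k)/2$. Its mistake probability is $l_t^k=(1-y_t^kf_t^k)/2$. Given the past, the query indicators $Q_t^k$ are independent with means $q_t^k>0$. These means are determined by the past and will be specified later.

An expert consists of a nonempty set $S\subseteq[K]$, an integer $n\ge1$, and vectors $\mathbf u$ and $(\mathbf v^k)_{k\in S}$. The prior $\Pi$ gives $(S,n)$ probability $[K\binom K{|S|}n(n+1)]^{-1}$ and draws the vectors independently from $\mathcal N(\mathbf0,\mathbf I)$. For an expert and a pair $(t,k)$, suppressing indices, put

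$$\lambda=\frac1{80n},\qquad\eta=\frac{1/q+|S|}{n},\qquad\beta=\frac\eta5,\qquad \psi=\psi_\beta\big((\mathbf u+\mathbf v^k)\cdot\mathbf x\big),$$

where $\psi_\beta(z)=z/(1+\beta|z|)$. The expert is *awake* at $(t,k)$ if $k\in S$ and $\eta<1$. For awake pairs, let $\theta=\mathbb 1[l>0]$ and

$$X=\theta y\big(\psi-(1-\eta)f\big),\qquad \nu=\theta(1+\psi^2),\qquad Y=X-\beta\nu/4.$$

For other pairs, $X=\nu=Y=0$. Starting from $W_0=1$, the prediction and the weight update are

$$f_t^k=\operatorname{clip}_{[-1,1]}\frac{\int_{\rm awake}\lambda W_{t-1}\psi\,d\Pi}{\int_{\rm awake}\lambda W_{t-1}(1-\eta)\,d\Pi},\qquad W_t=W_{t-1}\exp\Big(\lambda\sum_k\frac{Q_t^k}{q_t^k}Y_t^k\Big).\tag{1}$$

The denominator is positive because experts with $k\in S$ and large $n$ are awake. The update uses only queried labels.

**Lemma 1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le1$ such that, simultaneously for all $S$ and $n$,*

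$$\sum_{k\in S}\sum_t(1-\eta_t^k)_+\,l_t^k\le\frac{|S|L^*}2+40n\big(U^2+|S|V^2+4|S|\ln(2nK)+2\Xi\big).$$

*Proof.* For an awake pair, $\beta=16\lambda(1/q+|S|)$ and $1+|\psi|\le2/\beta$. Also $|X|\le\theta(1+|\psi|)$ and $|Y|\le\frac54\theta(1+|\psi|)$. Hence

$$X^2\le2\nu,\qquad Y^2\le4\nu,\qquad \lambda|Y|/q\le1,\qquad\lambda|X|\le1/(8|S|).$$

Condition on the past. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E\,e^{\lambda QY/q}\le\exp(\lambda Y+4\lambda^2\nu/q)=\exp(\lambda X-4\lambda^2|S|\nu).$$

Put $h=\lambda\sum_kX_t^k$. Then $|h|\le1/8$ and $h^2\le2\lambda^2|S|\sum_k\nu_t^k$. Independence of the queries gives

$$\mathbb E[W_t\mid\text{past}]\le W_{t-1}e^{h-h^2}\le W_{t-1}(1+h).$$

By Eq. (1), $\int\lambda W_{t-1}X_t^k\,d\Pi=0$ if no clipping occurs. If clipping occurs, then $\theta=1$ only when $y=-f$, and the integral is nonpositive. It follows that $\mathbb E\int W_T\,d\Pi\le1$.

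To pass from queried rounds to all rounds, define

$$W'=\exp\Big(\lambda\sum_{t,k}\big[(1-Q/q)Y-\beta\nu/4\big]\Big).$$

Each term $\lambda(1-Q/q)Y$ has conditional mean zero, absolute value at most one, and conditional second moment at most $4\lambda^2\nu/q\le\lambda\beta\nu/4$. Thus $\mathbb EW'\le1$. Since $\sqrt{W_TW'}\le(W_T+W')/2$, the variable

$$\Xi=\Big(\ln\int\sqrt{W_TW'}\,d\Pi\Big)_+$$

has mean at most one.

Now fix $S$ and $n$. Let $\Pi'$ be supported on this pair, with the Gaussians recentered at a comparator attaining $L^*$. The Donsker–Varadhan inequality, $\mathbb E_{\Pi'}[g]\le\mathbb D_{KL}(\Pi'\|\Pi)+\ln\mathbb E_\Pi[e^g]$, applied to $g=\frac12\ln(W_TW')$, gives

$$\frac\lambda2\,\mathbb E_{\Pi'}\sum_{t,k}(X-\beta\nu/2)\le\frac{U^2+|S|V^2}2+2|S|\ln(2nK)+\Xi.\tag{2}$$

It remains to bound the left side from below. Let $\phi=\psi_\beta-\frac\beta2\psi_\beta^2$. For an awake pair,

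$$X-\beta\nu/2=2(1-\eta)l+\theta\Big[\phi\big(y(\mathbf u+\mathbf v^k)\cdot\mathbf x\big)-1+\tfrac92\beta\Big].$$

The function $\phi$ is increasing and satisfies $\phi(z)\ge z-\frac32\beta z_+^2$. For $z\ge0$, this follows from $z-\beta z^2\le\psi_\beta(z)\le z$. For $z\le0$, it follows from $\psi_\beta(z)-z\ge\beta\psi_\beta(z)^2$.

Under $\Pi'$, the argument of $\phi$ is $\tau+\zeta$, where $\tau$ is the comparator's margin and $\zeta$ is a centered Gaussian of variance at most two. With $\tau'=\min\{\tau,1\}$,

$$\mathbb E\phi(\tau+\zeta)\ge\mathbb E\phi(\tau'+\zeta)\ge\tau'-\tfrac32\beta\,\mathbb E(1+\zeta)^2\ge\tau'-\tfrac92\beta.$$

Each awake pair therefore contributes at least $2(1-\eta)l-(1-\tau)_+$ to the expected sum in Eq. (2). The hinge losses total at most $|S|L^*$, which proves the lemma. □

### Active Subset Weighted Multitask Learning

**Rank-Based Query** The learner favors the tasks that have erred most. Define the true and estimated cumulative errors

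$$z_t^k=\sum_{t'\le t}l_{t'}^k,\qquad\hat z_t^k=\sum_{t'\le t}Q_{t'}^kl_{t'}^k/q_{t'}^k.$$

---

**Algorithm 1** Active Subset Weighted Multitask Learning

**Input:** an integer $r\ge1$, $\delta\in(0,1]$, and $m\in[1,K]$.

**Initialize:** $\mu=m/(6r)$, $\rho=\max\{(K/\delta)^{1/r},m/\delta\}$, and $s_i=\lceil K/(\delta\rho^i)\rceil$ for $0\le i\le r$.

**for** $t=1,\dots,T$ **do**

1. Predict on every task with Eq. (1).
2. Rank the tasks in decreasing order of $\hat z_{t-1}^k$, breaking ties by index.
3. Independently query the task of rank $j$ with probability
$$\min\Big\{1,\ \frac\mu K+\mu\sum_{1\le i<r:\ j\le s_i}s_i^{-1/3}j^{-2/3}\Big\}.$$
4. Update $W_t$ and $\hat z_t^k$.

**end for**

---

**Theorem 2.** *For every integer $r\ge1$ and $\epsilon\in(0,1]$, Algorithm 1 with a suitable $\delta$ makes at most $m/2$ expected queries per round and satisfies*

$$\max_k\mathbb E[M^k]\le\Big(\frac r2+\frac\epsilon4\Big)L^*+C_r\Big(\frac P\epsilon+\frac{G_r}{\epsilon^{1/r}}+\frac{K\ln(2K/\epsilon)}{\epsilon m}\Big),$$

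*where $C_r$ depends only on $r$.*

*Proof.* Since $\sum_{j\le s}j^{-2/3}\le3s^{1/3}$, the query probabilities sum to at most $3r\mu=m/2$.

Below, $C\ge1$ depends only on $r$ and may change from line to line. Let $z_{(1)}\ge\dots\ge z_{(K)}$ be the sorted values of $z_T^k$, and put

$$Z=z_{(1)},\qquad F=\max_{t,k}|\hat z_t^k-z_t^k|,$$

$$\Gamma=\frac{\rho U^2}m+\frac{K(V^2+\ln(2K/\delta))}{\delta m},\qquad\Delta=\delta Z+F+(1+\Xi)\Gamma.$$

Because $\rho\le K/\delta$, we have $\rho s_i\le2K/\delta$ for $i\ge1$. Also $s_{i-1}\le2\rho s_i$ and $s_r=1$. We prove the following statements on every run, for all $k,j\in[K]$ and integers $n\ge1$:

$$\sum_t\min\Big\{1,\frac1{nq_t^k}\Big\}l_t^k\le\frac{iL^*}2+\frac Zn+C\Delta\Big(1+\frac{s_i}{mn}\Big)\quad(0\le i<r),\tag{$a_i$}$$

$$z_{(j)}\le\frac{iL^*}2+C\Delta\max\{1,\sqrt{s_i/j}\}\quad(1\le i\le r).\tag{$b_i$}$$

Statement $(a_0)$ holds because its left side is at most $KZ/(\mu n)\le6r\delta Zs_0/(mn)$.

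*From $(a_{i-1})$ to $(b_i)$.* By monotonicity, it suffices to treat $j\le s_i$. Let $S$ consist of the $j$ tasks with the largest $z_T^k$, and take $n=\lceil\rho\sqrt{js_i}/m\rceil$. With $\xi=\sqrt{s_i/j}$,

$$\frac jn\le\delta,\qquad\frac nj\le\frac{2\rho\xi}m,\qquad n\le\frac{4K}{\delta m},\qquad\frac{s_{i-1}}{mn}\le2\xi.$$

Multiply the inequality $1\le(1-\eta)_++\min\{1,1/(nq)\}+j/n$ by $l_t^k$, sum over $t$, and average over $S$. Lemma 1 and $(a_{i-1})$ give

$$z_{(j)}\le\frac{iL^*}2+\frac{Cn}j(U^2+\Xi)+Cn\Big(V^2+\ln\frac{2K}\delta\Big)+\frac{2jZ}n+C\Delta(1+2\xi).$$

Every term after the first is at most $C\Delta\xi$.

*From $(b_i)$ to $(a_i)$.* Suppose task $k$ has rank $j$ on round $t$. Then at least $j$ tasks end with cumulative error at least $z_{t-1}^k-2F$. Hence, for a constant $C'$,

$$z_t^k\le z_{(j)}+2F+1\le iL^*/2+C'\Delta\max\{1,\sqrt{s_i/j}\}.$$

Write $z_t^k=iL^*/2+C'\Delta\xi$. If $\xi>1$, then $j\le s_i/\xi^2$, and the query rule gives $1/q_t^k\le1+s_i\xi^{-4/3}/\mu$. Thus

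$$\min\{1,1/(nq_t^k)\}\le1/n+\chi(z_t^k),$$

where $\chi$ equals one for $\xi\le1$ and $\min\{1,s_i\xi^{-4/3}/(\mu n)\}$ for $\xi>1$. Since $\chi$ is nonincreasing and $l_t^k=z_t^k-z_{t-1}^k$,

$$\sum_t\chi(z_t^k)l_t^k\le\int_0^\infty\chi(z)\,dz\le\frac{iL^*}2+C'\Delta\Big(1+\frac{3s_i}{\mu n}\Big).$$

This proves $(a_i)$. The induction ends with $(b_r)$, which says $Z\le rL^*/2+C\Delta$.

*Taking expectations.* Let $\gamma=\delta\mu/K$, so that $\gamma\le\delta q_t^k$. For each task and each sign, $\exp(\pm\gamma(\hat z_t^k-z_t^k)-\gamma\delta z_t^k)$ is a supermartingale, again by $e^z\le1+z+z^2$. The maximal inequality and a union bound give $\Pr[F>\delta Z+h/\gamma]\le2Ke^{-h}$. Therefore

$$\mathbb EF\le\delta\,\mathbb EZ+(1+\ln2K)/\gamma\le\delta\,\mathbb EZ+C\Gamma.$$

We obtain $(1-C\delta)\mathbb EZ\le rL^*/2+C\Gamma$. Choose $\delta=\epsilon/(4Cr)$ and use $\mathbb E[M^k]=\mathbb Ez_T^k\le\mathbb EZ$. □

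**Critical Coefficients** At $c=r/2$, the excess $\epsilon L^*/4$ must be cancelled. The learner does this by occasionally spending a much larger budget.

*Proof of the upper bound in Theorem 1.* If $2c>r$, apply Theorem 2 with $\epsilon=\min\{1,4c-2r\}$.

If $2c=r$, set

$$\epsilon=\min\Big\{1,\max\big\{(P/G_{r-1})^{1/3},\,K^{-1/((r-1)(2r+1))}\big\}\Big\}.$$

Since $\epsilon\ge1/K$ and $V^2\ge\ln2K$, the logarithmic term in Theorem 2 is absorbed by the term $P/\epsilon$. Toss one coin before learning:

- With probability $1-\epsilon$, use Theorem 2 with parameters $(r,\epsilon,m)$.
- With probability $\epsilon$, use it with parameters $(r-1,1,\min\{K,m/\epsilon\})$. This gives coefficient $r/2-1/4$ and additive term $O(P+\epsilon G_{r-1})$.

The expected number of queries is at most $mT$. The averaged coefficient is at most $r/2$, and the averaged additive term is

$$O\big(P/\epsilon+G_r\epsilon^{-1/r}+\epsilon^2G_{r-1}\big).$$

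The first candidate for $\epsilon$ balances the first and third terms at $P^{2/3}G_{r-1}^{1/3}$. The second balances the last two terms at $K^{\alpha_r}U^2/m$. Hence the sum is $O(\Phi_c)$. □

## Lower Bounds

We draw a random stream and a target task $k^*$ before learning starts, in such a way that $L^*\le H$ always. A lower bound on $\mathbb E[M^{k^*}]-cH$ that holds for every learner is then a lower bound on $R_c$.

### Hard Data Streams

An *item* is an example with its own new basis vector $\mathbf e$, repeated on consecutive rounds of one task. A *cell* is a run of items on one task. Different cells have independent labels. We use two kinds.

- A **dense cell** with bias $\epsilon\in[0,1/2]$ has a hidden uniform sign $\sigma$. Given $\sigma$, its item labels are independent with mean $\epsilon\sigma$. If $\epsilon=0$, an item's instance is $\mathbf e$. Otherwise it is $(\mathbf e+\mathbf f)/\sqrt2$, where $\mathbf f$ is a new basis vector common to the cell.
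- A **sparse cell** has instances $(\mathbf e+\mathbf e_0)/\sqrt2$. One uniformly chosen item is negative, and the rest are positive.

An *idle* task receives $(\mathbf e_0,+1)$. Whenever $\mathbf e_0$ occurs, the global comparator contains $\sqrt2\,\mathbf e_0$. With no other weights, the loss is zero on idle rounds, one on each round of a dense cell, and two on each negative round of a sparse cell.

To *fit* a cell is to add multiples of its item vectors so that its loss becomes zero. In squared norm, fitting costs one per unbiased dense item, two per biased dense item, and eight per sparse cell.

**Lemma 2.** *Suppose a cell has $g$ items, each repeated $b$ times, and receives $N$ queries in expectation. The expected number of mistakes in it is at least*

$$\frac{gb}2\big(1-\epsilon^2\sqrt N\big)-\frac{bN}2\quad\text{(dense)},\qquad\qquad b-\frac{4bN}g\quad\text{(sparse, }g\ge2\text{)}.$$

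*Proof.* In a dense cell, the posterior mean $\bar\sigma$ of $\sigma$ is a martingale starting at zero. It changes only when an item is first queried, and that change has conditional variance $\epsilon^2(1-\bar\sigma^2)^2/(1-\epsilon^2\bar\sigma^2)\le\epsilon^2$. Thus $\mathbb E|\bar\sigma|\le\epsilon\sqrt N$ on every round. On an item not yet queried, the mistake probability is at least $(1-\epsilon|\bar\sigma|)/2$. At most $bN$ rounds, in expectation, show an item already queried. The first bound follows.

In a sparse cell, fix the learner's random bits and everything it can observe outside the cell until the cell ends. Suppose it would query $h$ distinct items if all answers were positive. It follows this plan until it queries the negative item, so it makes at least $h/2$ queries on average.

If the negative item is among the other $g-h$, the predictions do not depend on which one it is. Any two such label sequences differ on $2b$ rounds, so their mistake counts sum to at least $2b$. If $g-h\ge2$, the expected number of mistakes is therefore at least $b(1-h/g)$. Otherwise $1-2h/g\le0$. In both cases it is at least $b(1-2h/g)$, and averaging gives the second bound. □

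**Lemma 3.** *For every $c\ge0$, $R_c=\Omega(P)$. For $c\le1/2$, $R_c=\infty$.*

*Proof.* Give all tasks the same $T$ orthonormal instances with the same independent uniform labels. Every task has $T/2$ expected mistakes. For $T=\lfloor U^2\rfloor$ we have $L^*=0$, so $R_c\ge\lfloor U^2\rfloor/2$. For $T\ge U^2$ we have $L^*\le T-U\sqrt T$, so $R_c=\infty$ when $c\le1/2$.

If $K<2m$, then $P\le3U^2$ and we are done. Otherwise give each task its own unbiased cell with $g=\lfloor V^2\rfloor$ and $b=\lfloor K/(2m)\rfloor$, and fit it with $\mathbf v^k$. Then $L^*=0$. Some task receives at most $mgb/K\le g/2$ expected queries, so Lemma 2 gives $R_c\ge gb/4=\Omega(KV^2/m)$. □

### Parameter Setting

From now on $c>1/2$, $r=\lfloor2c\rfloor$ and $p=\lceil2c\rceil-1$. Thus $p=r-1$ at half-integers and $p=r$ elsewhere. We may assume

$$G_p\ge C_0P\tag{3}$$

for a large constant $C_0=C_0(c)$, since otherwise $\Phi_c=O(P)$ and Lemma 3 suffices.

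Let $a$ and $D$ be the largest powers of two with $a\le K^{1/p}$ and $D\le U^2/(10r)$. Then $G_p=\Theta(Da/m)$, and Eq. (3) gives

$$a/m\ge C_0/2,\qquad D/a^{p-1}\ge C_0V^2/(20r).\tag{4}$$

The streams below consist of stages. In stage $i$, the tasks outside a set $A_i$ are idle. Each $A_{i+1}$ is a uniform subset of $A_i$ of prescribed size, independent of the labels so far, and the last set is $\{k^*\}$.

Given the first $i$ stages, $k^*$ is uniform on $A_i$. Its expected number of mistakes in stage $i$ therefore equals the expected average over $A_i$. Each stage receives at most $mT$ expected queries.

### Streams with Dense Stages

**Lemma 4.** *Under Eq. (3), for every integer $n\ge1$,*

$$R_c\ge\frac D2\Big[(p+1-2c)n^2+n-p(p+2)\frac{mn^4}a\Big].$$

*Consequently, $R_c=\Omega(G_r)$ if $2c>r$, and $R_c=\Omega(U^{4/3}G_{r-1}^{1/3})$ if $2c=r$.*

*Proof.* Let $H=Dn^2$ and $|A_i|=a^{p+1-i}$ for $1\le i\le p+1$. Stage $i\le p$ lasts $H$ rounds. In it, each task of $A_i$ receives an unbiased dense cell of $D/|A_{i+1}|$ equally repeated items. By Eq. (4), this number is an integer dividing $D$. The global comparator fits the cells of the tasks in $A_{i+1}$, at cost $D$ per stage.

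In the last stage, $k^*$ receives $Dn(n+1)=H+Dn$ unbiased items, each shown once. Give each item the weight $y/(n+1)$. This costs at most $D$ and leaves loss $H$.

The total squared norm is at most $2+(p+1)D\le U^2$. Every task has loss only in its last active stage, so $L^*\le H$.

Each of the first $p$ stages contains $Da$ items in total. By Lemma 2, the target makes at least $H/2-HmT/(2Da)$ expected mistakes in each of them. It makes $(H+Dn)/2$ in the last stage. Substituting $T\le(p+2)H$ proves the inequality.

For the consequences, take $n=\lfloor(\kappa a/m)^{1/2}\rfloor$ if $2c>r$, and $n=\lfloor(\kappa a/m)^{1/3}\rfloor$ if $2c=r$. Here $\kappa=\kappa(c)$ is small, and $n\ge1$ once $C_0$ is large. □

### Streams with Alternating Stages

The critical rate needs a finer construction. A faint bias in the first stage lets the comparator cheaply save a little loss on many tasks, while the learner gains almost nothing from it. Those tasks spend the saving on a few negative examples, and so conceal the target a little longer. The negative examples are spread among many positive ones, so the learner cannot concentrate its budget on them.

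**Lemma 5.** *Under Eq. (3), if $2c=r\ge2$, then*

$$R_c=\Omega\Big(K^{\alpha_r}U^2/m+(KV^2/m)^{2/3}G_{r-1}^{1/3}\Big).$$

*Proof.* **Parameters.** Let $D_1=D/a^{r-2}$, and let $\epsilon$ be the largest power of two not exceeding

$$\max\big\{a^{-1/(2r+1)},\ (V^2/D_1)^{1/3}\big\}.$$

Since $V^2/D_1=\Theta(KV^2/(mG_{r-1}))$, it suffices to prove $R_c=\Omega(\epsilon^2Da/m)$. For large $C_0$, Eq. (4) gives

$$\epsilon\le1/2,\qquad\epsilon D_1\ge D_1^{2/3}/2\ge2,\qquad\epsilon^{2r-2}a\ge1.$$

Let $n=\lfloor\kappa\epsilon^2a/m\rfloor$ for a small $\kappa=\kappa(r)$. If $n=0$, the desired bound is $O(U^2)$ and follows from Lemma 3. Otherwise put

$$B=Dn,\qquad g=4/\epsilon,\qquad H=gB.$$

There will be $2r-1$ stages of $H$ rounds each, so

$$mT\le8r\kappa\epsilon Da.\tag{5}$$

For $1\le j\le r$, take

$$|A_{2j-1}|=a^{r-j},\qquad|A_{2j}|=(\epsilon^2a)^{r-j}.$$

These sizes are nonincreasing because $\epsilon^{2r-2}a\ge1$, and $A_{2r-1}=A_{2r}=\{k^*\}$. For $i\le2r-2$, let $D_i=D/|A_{i+2}|$. This agrees with the definition of $D_1$, and each $D_i$ is an integer dividing $D$.

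**Stream.** Each task in $A_i$ receives the following examples.

- In stage 1, it receives $D_1$ items, each repeated $H/D_1$ times. They are divided equally among $J=\max\{1,\epsilon^3D_1\}$ dense cells of bias $\epsilon$. The task is *good* if at least $(1+\epsilon)D_1/2$ item labels agree with their cell's hidden sign.
- In an even stage $i$, it receives $D_i$ sparse cells of $g$ items, each item repeated $B/D_i$ times. This gives exactly $B$ negative rounds. As the only exception, tasks that are not good are idle in stage 2.
- In an odd stage $3\le i\le2r-3$, it receives an unbiased dense cell of $D_i$ equally repeated items filling $H-2B$ rounds, and is then idle.
- In stage $2r-1$, it receives $H$ zero vectors with independent uniform labels.

A binomial distribution with integer mean has that mean as a median (Kaas and Buhrman 1980). Since $(1+\epsilon)D_1/2$ is an integer, each task is good with probability at least $1/2$.

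**Comparator.** For $i\le2r-2$, the global vector fits stage $i$ on the tasks in $A_{i+2}$. This costs at most $2D$ for an odd stage and $8D$ for an even stage.

For each good task in $A_2\setminus A_3$, also add $\sigma\mathbf f$ for each of its $J$ biased cells. Its loss in stage 1 falls to at most $H-\epsilon H/\sqrt2\le H-2B$. If $J\le V^2$, put these weights in the local vectors. Otherwise $J=\epsilon^3D_1>V^2$, which forces $\epsilon\le a^{-1/(2r+1)}$. In that case put them in the global vector, at cost at most

$$|A_2|J=\epsilon^{2r+1}aD\le D.$$

Altogether, $\|\mathbf u\|^2\le2+10(r-1)D+D\le U^2$. The losses are as follows.

- A task in $A_1\setminus A_2$ has loss $H$.
- A task in $A_2\setminus A_3$ has loss at most $(H-2B)+2B$ if it is good, and $H$ otherwise.
- A task in $A_i\setminus A_{i+1}$, with $3\le i\le2r-2$, is fitted in all stages before $i-1$. Its last two stages cost at most $(H-2B)+2B$.
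- The target has loss $H$, all in the final stage.

Thus $L^*\le H$ always.

**Mistakes.** We apply Lemma 2 and average over $A_i$ in each stage. Before the deductions for queries, the target's expected mistakes total at least

$$\frac H2+\frac B2+(r-2)\Big(\frac{H-2B}2+B\Big)+\frac H2=\frac{rH}2+\frac B2.$$

The term $B/2$ on the left comes from stage 2, where the target is good with probability at least $1/2$.

We bound the deductions using Eq. (5). In a dense stage, $|A_i|D_i=Da$, so the deduction for queried items is at most

$$\frac{HmT}{2Da}\le16r\kappa B.$$

In a sparse stage, $|A_i|D_i=\epsilon^2Da$, so the deduction is at most

$$\frac{4BmT}{g\epsilon^2Da}\le8r\kappa B.$$

Stage 1 has $|A_1|J\ge\epsilon^3Da$ cells. By concavity of the square root, the deduction for its bias is at most

$$\frac{H\epsilon^2}2\sqrt{\frac{mT}{\epsilon^3Da}}\le2B\sqrt{8r\kappa}.$$

For small $\kappa$, the deductions sum to at most $B/4$. Hence $R_{r/2}\ge B/4=\Omega(\epsilon^2Da/m)$. □

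Since $P^{2/3}\le U^{4/3}+(KV^2/m)^{2/3}$, Lemmas 3–5 complete the proof of Theorem 1.

### Tasks with One Common Comparator

**Corollary 1.** *Let $V=0$, $U^2\ge4K\ln2K$ and $c>1/2$. Then $R_c=\Theta(\Phi_c)$ with $P=U^2$. In particular, for $m=1$,*

$$R_c=\Theta\big(K^{1/\lfloor2c\rfloor}U^2\big)\ \text{ if }2c\notin\mathbb Z,\qquad R_c=\Theta\big(K^{\alpha_{2c}}U^2\big)\ \text{ if }2c\in\mathbb Z.$$

*Proof.* Increasing $V$ cannot increase $L^*$. The upper bound therefore follows from Theorem 1 with $V=\sqrt{\ln2K}$, for which $P\le2U^2$.

For the lower bound, use the constructions above with radii $U/2$ and $1$. Each local vector is supported on coordinates that occur only in its own task. Adding all local vectors to $\mathbf u$ thus preserves every loss, and gives norm at most $U/2+\sqrt K\le U$. □

**Discussion:** In this regime, the budget needed for the fully supervised order $R_c=O(U^2)$ is $m=\Theta(K^{1/(\lceil2c\rceil-1)})$. Raising the coefficient from $1$ to $1.01$ reduces it from $\Theta(K)$ to $\Theta(\sqrt K)$ labels per round.

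## Conclusion

This paper determines, up to constants depending on $c$, the best per-task mistake bound for active local-global multitask learning. The result holds when $\sqrt{\ln2K}\le V\le U$, and also when $V=0$ and $U^2\ge4K\ln2K$. The rate is constant between consecutive half-integers and takes a separate critical form at each of them.

The results concern fixed worst-case streams of unrestricted dimension, and the upper bound at half-integers uses the fact that the budget is an expectation. Algorithm 1 mixes over all subsets of tasks, and we do not know whether a polynomial-time learner attains the same rates.
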